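# Aspiration alone can promote cooperation in large regular graphs of degree at least three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the update rule of Kroumi, an individual tends to revise its strategy when its payoff falls short of a random aspired level, and it then copies a successful neighbor. We ask whether aspiration can promote cooperation alone, when both strategies draw their aspired levels from the same distribution and the neighbor is copied uniformly at random. For the additive Prisoner's Dilemma with $b/c>k\ge3$, we give an explicit distribution that does so. On every finite connected graph of degree $k$, a single cooperator then fixes with a probability bounded below independently of the population size, while a single defector fixes with an exponentially small probability. The threshold is sharp for this class of graphs: if $b/c\le k$, there are arbitrarily large graphs of degree $k$ on which no distribution favors cooperation. Under rare errors of revision, our distribution makes cooperation the more abundant strategy on every finite connected graph of degree $k$ other than the complete graph. On cycles and complete graphs, no distribution does. The proofs use neither weak selection nor pair approximation.

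**Keywords and phrases**: Fixation probability; Aspiration; Cooperation; Regular graphs; Martingale; Strong selection

**Mathematics Subject Classification (2020)**: Primary 91A22; Secondary 60K35, 92D25

## 1. Introduction

The success of a strategy in a finite population is commonly measured by the probability that one mutant takes over (Nowak *et al.* [1]). On a graph, this probability depends on the update rule. Under death-birth updating and weak selection, cooperation is favored on a large regular graph of degree $k$ if the benefit-to-cost ratio satisfies $b/c>k$ (Ohtsuki *et al.* [2]). This rule has been proved for finite regular graphs (Chen [3]) and for lattices of dimension at least three (Cox *et al.* [4]). It has also been generalized to weighted graphs (Allen *et al.* [5]).

The picture changes when payoffs only decide who is replaced, as in the lattice model of Nakamaru *et al.* [6], or who reproduces onto a random neighbor, as in birth-death updating. Under weak selection on regular structures, local competition then cancels the advantage of clustering (Taylor [7], Débarre *et al.* [8], Chen *et al.* [9]). Recent ways of obtaining cooperation in unfavorable settings use specially built networks (Svoboda and Chatterjee [10], Chowdhury [11]), individual update rules (Wang [12]), or mixed updating on stars (Brewster [13]). Weak selection can, however, be a poor guide to stronger selection (Wu *et al.* [14]), and simulations show cooperators surviving on the square lattice under pairwise comparison (Szabó and Tőke [15]).

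Aspiration is a natural way for a payoff to decide who revises. If dissatisfied individuals simply switch strategy, the graph does not affect which strategy weak selection favors (Zhou *et al.* [16]). If they compare payoffs with a neighbor before switching, simulations show high levels of cooperation (Liu *et al.* [17]). Kroumi [18] analyzed a two-round rule in which dissatisfied individuals copy a neighbor chosen in proportion to fitness. For large populations under weak selection, and by pair approximation when $k\ge3$, he obtained the condition

$$\Delta\alpha+\frac{2b}{k}>3c,\tag{1}$$

where $\Delta\alpha$ is the mean aspired level of defectors minus that of cooperators. With a common aspiration, this reads $b/c>3k/2$, which is worse than having no aspiration round at all.

Cooperators thus have two supports in (1): an assumed difference in aspiration, and the preference for successful neighbors. In this paper we remove both, and ask whether satisfaction alone can make cooperation spread.

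It can, provided that the response to payoff saturates at both ends. For $b/c>k\ge3$, one explicit distribution of aspired levels works on all large connected graphs of degree $k$, with bounds that are uniform in the population size. The same argument shows that birth-death updating with a saturating fitness function favors cooperation on all these graphs, in contrast with the weak-selection result of [9].

Our starting point is the balance equation for the number of edges between cooperators. Its neutral form gives the quasi-steady state in [2, 18] and underlies the exact identities in [3, 9]. We use it away from neutrality, and then apply the standard device of correcting a Lyapunov function by local terms.

Section 2 defines the model, and Section 3 states the results for a general Prisoner's Dilemma. Section 4 treats the additive game, including infinite lattices and unequal degrees. Section 5 is a discussion. Each numbered Conclusion is proved in the appendices.

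## 2. Model

Unless stated otherwise, $G$ is a finite connected simple graph with vertex set $V$, with $N$ vertices, all of degree $k\ge2$. The cycle is the case $k=2$, and the well-mixed population is the complete graph, $k=N-1$. Each vertex holds a cooperator ($C$) or a defector ($D$). Neighbors play the Prisoner's Dilemma

$$\begin{array}{c|cc}&C&D\\\hline C&R&S\\ D&T&P\end{array}\qquad T>R>P>S.$$

The state is the set $X$ of cooperators, and $j_v$ is the number of neighbors of $v$ in $X$. An individual with $j$ cooperating neighbors has the average payoff

$$\Pi_C(j)=\frac{jR+(k-j)S}{k}\quad\text{or}\quad\Pi_D(j)=\frac{jT+(k-j)P}{k}.$$

Both functions increase with $j$, and $\Pi_C(j)<\Pi_D(j)$.

Every individual is activated at rate one. It then draws an aspired level $\alpha$ from a bounded distribution, **the same for both strategies**. As in the transition probabilities of [18], the draw is made afresh at each activation. An individual with payoff $x$ revises with probability

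$$h(x)=\mathbb E\Big[\frac1{1+e^{\delta(x-\alpha)}}\Big],$$

where $\delta>0$. We also allow $\delta=\infty$, for which $h(x)=\mathbb P(\alpha>x)$. We always assume that $h$ is positive at every possible payoff. A revising individual copies a neighbor chosen with probability proportional to $1+\beta\Pi$, where $\Pi$ is the payoff of that neighbor and these weights are assumed positive.

The rule of [18] is the case $\beta=\delta$. We call the case $\beta=0$ the *pure aspiration rule*. Under this rule, nobody observes the payoff of anybody else.

Let $w=1/h$ be the mean waiting time before a revision. It is a nondecreasing function of the payoff, and $w_v$ denotes its current value at $v$. Under the pure aspiration rule, $v$ copies each neighbor at rate $1/(kw_v)$.

We call a vertex *active* if at least one neighbor uses the other strategy, and *isolated* if all its neighbors do.

## 3. Fixation probabilities

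The process is absorbed at $\varnothing$ or $V$ after a time with finite mean. Let $\rho_C$ be the fixation probability of one cooperator placed uniformly at random among defectors, and define $\rho_D$ symmetrically. Both equal $1/N$ under the pure aspiration rule with constant $h$.

### 3.1 First and second tests: $\rho_C>1/N$ and $\rho_C>\rho_D$

#### 3.1.1 Case 1: $k\ge3$

Suppose that one more cooperating neighbor outweighs the gain from defecting, in the sense that

$$\Pi_D(j)<\Pi_C(j+1)\qquad\text{for }1\le j\le k-2.\tag{2}$$

Since both sides are affine in $j$, this is equivalent to

$$2R+(k-2)S>T+(k-1)P\quad\text{and}\quad(k-1)R+S>(k-2)T+2P.$$

Fix any $\varepsilon>0$, not necessarily small. A *staircase distribution* is a bounded distribution that puts

- mass $\dfrac{\varepsilon}{1+\varepsilon}$ strictly below $S$;
- mass $\dfrac1{1+\varepsilon j}-\dfrac1{1+\varepsilon(j+1)}$ in the open interval $\big(\Pi_D(j),\Pi_C(j+1)\big)$, for $1\le j\le k-2$;
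- mass $\dfrac1{1+\varepsilon(k-1)}$ strictly above $T$.

The *staircase rule* is the pure aspiration rule with such a distribution and $\delta=\infty$. Whatever the strategy of $v$, it gives

$$w_v=1+\varepsilon\min\{\max\{j_v,1\},\,k-1\}.\tag{3}$$

Let $Z$ be the number of switches of strategy made by isolated individuals up to absorption. Write $\mathbb E_C$ and $\mathbb E_D$ for expectations starting from one uniformly placed cooperator and defector, respectively.

**Conclusion 1:** *Assume $k\ge3$ and (2). Under the staircase rule,*

$$\rho_C=\frac{1+\varepsilon\,\mathbb E_C[Z]}{N(1+\varepsilon k/2)},\qquad\rho_D=\frac{1+\varepsilon k-\varepsilon\,\mathbb E_D[Z]}{N(1+\varepsilon k/2)}.\tag{4}$$

Every switch by an isolated individual, of either strategy, therefore counts in favor of cooperation. When $k\ge3$, such individuals are created wherever the two strategies meet. This leads to our main result.

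**Conclusion 2:** *Assume $k\ge3$ and (2). There is $\kappa>0$, depending only on $k$ and $\varepsilon$, such that under the staircase rule*

$$\mathbb P_X(\text{defection fixes})\le e^{-\kappa|X|}\tag{5}$$

*for every finite connected graph of degree $k$ and every initial state $X$. In particular,*

$$\rho_C\ge1-e^{-\kappa},\qquad\rho_D\le e^{-\kappa(N-1)},$$

*so that $\rho_C>1/N>\rho_D$ for $N\ge N_0(k,\varepsilon)$. For a given staircase distribution, these bounds remain valid for all $\delta\ge\delta_0$ and $0\le\beta\le\beta_0$, where $\delta_0<\infty$ and $\beta_0>0$ do not depend on the graph.*

The last statement places the effect inside the original model. Adding a constant $\Lambda>0$ to all payoffs and aspired levels in the rule of [18] amounts to taking $\beta=\delta/(1+\delta\Lambda)\le1/\Lambda$. Hence (5) holds for that rule, with $\Delta\alpha=0$, whenever $\delta\ge\delta_0$ and $\Lambda\ge1/\beta_0$. Conclusions 1 and 2 are proved in Appendix A.

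#### 3.1.2 Case 2: $k=2$ and well-mixed populations

On these graphs, a process started from one mutant has an isolated individual only when that individual is the sole user of its strategy. The mechanism above is absent, and no other distribution can replace it (Appendices B and C).

**Conclusion 3:** *On a cycle or a complete graph, the pure aspiration rule gives*

$$\rho_C\le1/N\le\rho_D\quad\text{and}\quad h(P)\rho_C\le h(R)\rho_D\tag{6}$$

*for every Prisoner's Dilemma, every common distribution and every $\delta\in(0,\infty]$.*

### 3.2 Third test: $h(P)\rho_C>h(R)\rho_D$

Suppose that a revising individual errs with a small probability, and then picks a strategy uniformly at random. The states $\varnothing$ and $V$ are left at rates proportional to $h(P)$ and $h(R)$, respectively. As errors become rare, the stationary distribution concentrates on $V$ and $\varnothing$, with odds $h(P)\rho_C:h(R)\rho_D$ (Fudenberg and Imhof [19]). The third test asks whether cooperation is more abundant in this limit. It is weaker than the second test, because $h(P)\ge h(R)$.

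For the staircase rule, (3) and (4) give

$$h(P)\rho_C-h(R)\rho_D=\frac{\varepsilon}{N(1+\varepsilon k/2)}\left[\frac{\mathbb E_C[Z]-1}{1+\varepsilon}+\frac{\mathbb E_D[Z]-1}{1+\varepsilon(k-1)}\right].\tag{7}$$

The last switch before absorption is made by an isolated individual, so $Z\ge1$. Appendix A.2 shows that $\mathbb E_C[Z]>1$ unless the graph is complete. With Conclusion 3, this gives a classification valid for every population size.

**Conclusion 4:** *For a finite connected regular graph, some Prisoner's Dilemma and some pure aspiration rule pass the third test if and only if the graph is neither a cycle nor complete. In that case, every staircase rule passes it, for every game satisfying (2).*

## 4. Example: the additive Prisoner's Dilemma

Let $R=b-c$, $S=-c$, $T=b$ and $P=0$, with $b>c>0$. Then $\Pi_D(j)=bj/k$ and $\Pi_C(j)=bj/k-c$, so (2) is exactly $b/c>k$. The threshold cannot be lowered (Appendix C).

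**Conclusion 5:** *Consider the additive game under the pure aspiration rule, with $k\ge3$.*

1. *If $b/c>k$, the staircase rule passes all three tests on every sufficiently large connected graph of degree $k$.*
2. *If $b/c\le k$, then (6) holds for every common distribution and every $\delta$, on every connected graph of degree $k$ whose vertices can be partitioned into cliques of size $k$. There are arbitrarily large graphs of this kind.*
3. *If $k=3$ and $b/c\le3$, then $\rho_C\le1/N\le\rho_D$ for every common distribution and every $\delta$, on every connected graph of degree three.*

For instance, take $k=3$, $b=4$ and $c=1$. Let the aspired level be $-2$, $3/2$ or $5$, with probabilities $1/2$, $1/6$ and $1/3$. This is a staircase distribution with $\varepsilon=1$, so (5) holds under the staircase rule. The weak-selection condition (1) would require $b>9/2$, even with the help of selective imitation.

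The argument extends in three directions (Appendix D).

**Conclusion 6:** *Consider the additive game, with $k\ge3$.*

1. *Let $b/c>k$, and let $G$ be an infinite connected Cayley graph of degree $k$, such as $\mathbb Z^d$ with $k=2d\ge4$, or the regular tree. Suppose that vertices initially cooperate independently with probability $p>0$. Under the staircase rule, almost surely every vertex cooperates forever from some time on.*
2. *Let $b/c>k$, and regard the function $w$ in (3) as a fitness. Then (4) and (5), with a possibly different $\kappa$, hold on finite connected graphs of degree $k$ under birth-death updating. They also hold under pairwise comparison, in which $v$ copies a random neighbor $u$ with probability $w_u/(w_u+w_v)$.*
3. *Let $b/c>k(k-1)$. There are a pure aspiration rule and $\kappa>0$ such that (5) holds on every finite connected graph with degrees between $3$ and $k$, when payoffs are averaged over neighbors.*

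## 5. Discussion

Cooperation can spread without any difference in aspiration between the strategies and without any observation of other players' payoffs. What matters is the shape of the common distribution, which a first-order expansion in $\delta$ reduces to its mean.

If the waiting time $w$ is affine in the payoff, the pure aspiration rule satisfies (6) on every regular graph, however steep $w$ may be (Appendix C). The staircase rule departs from this case in two ways. First, its steps are placed so that the cost of cooperating never changes the waiting time, which is where $b/c>k$ enters. Second, it is flat at both ends. An isolated cooperator, who is the poorest possible player, waits longer than the affine trend prescribes. An isolated defector, who is the richest, waits less. Both deviations favor cooperation.

The ranking of population structures also changes. The cycle is the most favorable regular graph in (1), and the well-mixed population is the least favorable. For aspiration alone, these are exactly the two regular structures on which the third test can never be passed. The failure in well-mixed populations is in line with the ceiling on cooperation of Foster *et al.* [20].

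Our results have limits. The distribution is adapted to the degree and the game, although not to the graph. The constant $\kappa$ given by the proof is very small, and we have not optimized it. Finally, for $k\ge4$ we do not know whether $b/c>k$ is necessary on every individual graph of degree $k$.

## Appendix A: General case $k\ge3$

### A.1 The balance across an edge

Let $r_v(X)$ be the rate at which $v$ switches strategy, and let $X^v$ be the resulting state. For a function $F$ of the state, put

$$\mathcal LF(X)=\sum_vr_v(X)\big[F(X^v)-F(X)\big],\qquad\Delta_vF(X)=F(X\cup\{v\})-F(X\setminus\{v\}).$$

Under the pure aspiration rule, grouping the terms by edges gives

$$\mathcal LF=\sum_{\substack{u\in X,\ v\notin X\\u\sim v}}q_{uv}\left(\frac{\Delta_vF}{w_v}-\frac{\Delta_uF}{w_u}\right),\qquad q_{uv}=\frac1k.\tag{8}$$

Let $e(X)$ be the number of edges with both ends in $X$, and define

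$$M(X)=|X|+\varepsilon\,e(X).$$

Then $\Delta_vM=1+\varepsilon j_v$ and $M(V)=N(1+\varepsilon k/2)$.

In each term of (8), we have $j_v\ge1$ and $j_u\le k-1$. Under the staircase rule, (3) therefore gives

$$\Delta_vM=w_v+\varepsilon\mathbf 1\{v\text{ isolated}\},\qquad\Delta_uM=w_u-\varepsilon\mathbf 1\{u\text{ isolated}\}.$$

The leading terms cancel on each edge, and we are left with

$$\mathcal LM=\varepsilon\sum_{v\text{ isolated}}r_v.\tag{9}$$

### A.2 Proofs of Conclusions 1 and 4

Let $Z_t$ count the switches by isolated individuals up to time $t$. By (9), $M(X_t)-\varepsilon Z_t$ is a martingale. The rates are bounded and the absorption time has finite mean, so optional stopping yields

$$M(V)\,\mathbb P_X(\text{cooperation fixes})=M(X)+\varepsilon\,\mathbb E_X[Z].$$

We have $M(\{v\})=1$ and $M(V\setminus\{v\})=M(V)-1-\varepsilon k$. Averaging over $v$ proves (4).

A connected regular graph that is neither a cycle nor complete has $k\ge3$. It also contains a path $u\sim v\sim z$ whose ends are distinct and nonadjacent. Let $y$ be a third neighbor of $v$, and start from $\{u\}$. With positive probability, the first three switches are that $v$ copies $u$, then $z$ copies $v$, and then $v$ copies $y$. The state is now $\{u,z\}$, and both cooperators are isolated. With positive probability they make the next two switches.

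Thus $\mathbb E_C[Z]>1$, and (7) is positive. Games satisfying (2) exist, for example additive games with $b/c>k$. The converse in Conclusion 4 follows from Conclusion 3. ∎

### A.3 Creating an isolated individual

In this subsection and the next, all degrees lie between $3$ and $k$. We assume only that, for some $r\in(0,1]$,

$$r\le r_v\le1\ \text{ if }v\text{ is active},\qquad r_v=0\ \text{ otherwise}.\tag{10}$$

The two lemmas below are local, and they also hold on infinite graphs.

Let $B_z$ be the ball of radius two around $z$. It has at most $K=k^2+1$ vertices. A *$z$-move* consists of a vertex of $B_z$ copying a neighbor in $B_z$ that uses the other strategy. Let $d_z(X)$ be the least number of $z$-moves after which $z$ is isolated, with $d_z(X)=\infty$ if this is impossible. Define

$$\theta=\frac r{2K},\qquad\psi_z(X)=\theta^{\,d_z(X)},$$

with $\theta^\infty=0$. The function $\psi_z$ takes values in $[0,1]$, depends only on $X\cap B_z$, and vanishes at $\varnothing$.

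**Lemma 1.** *If $v$ is active, then $d_z\le k+4$ for some $z$ equal or adjacent to $v$.*

*Proof.* The definition of $d_z$ is symmetric in the two strategies. We may therefore assume that $v$ defects and has a cooperating neighbor $u$. Below, copies that change nothing are skipped.

Suppose first that every neighbor of $v$ other than $u$ is adjacent to $u$. Let each of them copy $u$. This isolates $v$ in at most $k-1$ moves, and we take $z=v$.

Otherwise, $v$ has a neighbor $z\ne u$ that is not adjacent to $u$. Let $y$ be a third neighbor of $v$, and proceed as follows.

1. The vertices $z$ and $y$ copy $v$.
2. Every neighbor of $z$ other than $v$ copies $z$.
3. The vertex $v$ copies $u$, then $z$ copies $v$, and then $v$ copies $y$.

After step 2, the vertices $y$ and $z$ and all neighbors of $z$ defect, while $u$ still cooperates. After step 3, $z$ cooperates and all its neighbors defect. All the vertices involved lie in $B_z$, and at most $2+(k-1)+3$ moves were made. ∎

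**Lemma 2.** *Under (10), $\mathcal L\psi_z\ge K\psi_z-2K\,\mathbf 1\{z\text{ isolated}\}$.*

*Proof.* Only switches in $B_z$ affect $\psi_z$, and their total rate is at most $K$. Hence

$$\mathcal L\psi_z(X)\ge\sum_{v\in B_z}r_v\,\psi_z(X^v)-K\psi_z(X).$$

If $d_z=0$, the right side is at least $-K=K\psi_z-2K$. If $d_z=\infty$, it is at least $0=K\psi_z$.

If $d_z=d$ with $1\le d<\infty$, the first move of a shortest sequence is a switch of an active vertex. It has rate at least $r$ and leads to a state with $d_z=d-1$. The right side is then at least $r\theta^{d-1}-K\theta^d=K\theta^d$. ∎

### A.4 An exponential supermartingale

Let $A(X)$ and $I(X)$ be the numbers of active and isolated vertices.

**Lemma 3.** *Given $k\ge3$, $r\in(0,1]$, $J\ge1$ and $\gamma>0$, there are $\eta,\kappa>0$ with the following property. Let $G$ be finite and connected, with degrees between $3$ and $k$, and let the rates satisfy (10). Suppose that a function $F$ satisfies $F(\varnothing)=0$ and, in every state,*

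$$1\le\Delta_vF\le J\ \text{ for all }v,\qquad\mathcal LF\ge\gamma I-\eta A.$$

*Then (5) holds.*

*Proof.* Put

$$\Psi=\sum_z\psi_z,\qquad U=F+\frac{\gamma}{2K}\Psi,\qquad\eta=\frac{\gamma\,\theta^{k+4}}{4(k+1)}.$$

Each $z$ is equal or adjacent to at most $k+1$ vertices, so Lemma 1 gives $\theta^{k+4}A\le(k+1)\Psi$. Lemma 2 gives $\mathcal L\Psi\ge K\Psi-2KI$. Therefore

$$\mathcal LU\ge\gamma I-\eta A+\frac\gamma2\Psi-\gamma I\ge\eta A.$$

One switch changes at most $K$ of the functions $\psi_z$, each by at most one. It thus changes $U$ by at most $J'=J+\gamma/2$. The total switching rate is at most $A$.

Take $\kappa=\eta/J'^2$. Since $\eta\le J'$, we have $\kappa J'\le1$. The inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, now gives

$$\mathcal Le^{-\kappa U}\le e^{-\kappa U}\big(-\kappa\eta A+\kappa^2J'^2A\big)=0.$$

Thus $e^{-\kappa U(X_t)}$ is a bounded nonnegative supermartingale. Since $U(\varnothing)=0$ and $U(X)\ge F(X)\ge|X|$, stopping it at absorption proves (5). ∎

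### A.5 Proof of Conclusion 2

The staircase rates satisfy (10) with lower bound $r_0=1/(k(1+\varepsilon k))$. By (9), $\mathcal LM\ge\varepsilon r_0I$. Apply Lemma 3 with

$$F=M,\qquad r=r_0/2,\qquad J=1+\varepsilon k,\qquad\gamma=\varepsilon r_0.$$

This proves (5), with $\eta$ and $\kappa$ depending only on $k$ and $\varepsilon$.

Now keep the distribution fixed, and let $r'_v$ and $\mathcal L'$ be the rates and the generator for parameters $(\delta,\beta)$. These rates are at most one and vanish at inactive vertices. There are finitely many possible payoffs, and none is an atom of the distribution. Hence $r_v'\to r_v$ as $\delta\to\infty$ and $\beta\to0$, uniformly over graphs, states and vertices.

Choose $\delta_0$ and $\beta_0$ so that $|r_v'-r_v|\le\min\{r_0/2,\eta/J\}$ whenever $\delta\ge\delta_0$ and $0\le\beta\le\beta_0$. Then (10) holds for the new rates with $r=r_0/2$, and

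$$\mathcal L'M\ge\mathcal LM-\eta A\ge\gamma I-\eta A.$$

Lemma 3 applies again, with the same $\kappa$. ∎

## Appendix B: The cycle ($k=2$)

Starting from one mutant, the cooperators always form an arc. Their number is a birth-and-death chain, with upward rates $\lambda_i$ and downward rates $\mu_i$ given by

$$\lambda_i=h(\Pi_D(1))\ \ (1\le i\le N-2),\qquad\lambda_{N-1}=h(\Pi_D(2)),$$

$$\mu_1=h(\Pi_C(0)),\qquad\mu_i=h(\Pi_C(1))\ \ (2\le i\le N-1).$$

Since $h$ is nonincreasing, $\lambda_i\le\mu_i$ for all $i$. The number of cooperators is therefore a supermartingale, which gives $\rho_C\le1/N\le\rho_D$.

For such a chain, $\rho_C/\rho_D=\prod_{i=1}^{N-1}\lambda_i/\mu_i$ (Karlin and Taylor [21]). Using $P=\Pi_D(0)$ and $R=\Pi_C(2)$, we obtain

$$\frac{h(P)\rho_C}{h(R)\rho_D}=\frac{h(\Pi_D(0))}{h(\Pi_C(0))}\left(\frac{h(\Pi_D(1))}{h(\Pi_C(1))}\right)^{N-2}\frac{h(\Pi_D(2))}{h(\Pi_C(2))}\le1.$$

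This proves Conclusion 3 for cycles. ∎

## Appendix C: Well-mixed populations and graphs made of cliques

**Lemma 4.** *Consider the pure aspiration rule on a finite connected regular graph. Suppose that $F(\varnothing)=0$, that each $\Delta_vF(X)$ is nondecreasing in $X$, and that*

$$w(\Pi_C(j_v))\le\Delta_vF(X)\le w(\Pi_D(j_v))\quad\text{for all }v\text{ and }X.\tag{11}$$

*Then (6) holds.*

*Proof.* By (11), every term of (8) is nonpositive, and $F(V)>0$. Stopping the supermartingale $F(X_t)$ at absorption gives

$$\rho_CF(V)\le\frac1N\sum_v\Delta_vF(\varnothing),\qquad\rho_DF(V)\ge\frac1N\sum_v\Delta_vF(V).$$

Adding the vertices one at a time, and using monotonicity, shows that

$$\sum_v\Delta_vF(\varnothing)\le F(V)\le\sum_v\Delta_vF(V).$$

Hence $\rho_C\le1/N\le\rho_D$. Moreover, (11) gives $\Delta_vF(\varnothing)\le w(P)$ and $\Delta_vF(V)\ge w(R)$. Therefore $h(P)\rho_C\le1/F(V)\le h(R)\rho_D$. ∎

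Put $W(n)=\sum_{i=0}^{n-1}w(\Pi_D(i))$, with $W(0)=0$.

**Complete graphs.** For $F(X)=W(|X|)$, we have $\Delta_vF=w(\Pi_D(j_v))$. Lemma 4 applies, and this completes the proof of Conclusion 3.

**Graphs made of cliques.** Suppose that $V$ is partitioned into cliques $Q$ of size $k$, and take

$$F(X)=\sum_QW(|X\cap Q|).$$

Then $\Delta_vF=w(\Pi_D(i_v))$, where $i_v$ counts the cooperators other than $v$ in the clique of $v$. Exactly one neighbor of $v$ lies outside this clique, so $i_v\le j_v\le i_v+1$. In the additive game with $b/c\le k$,

$$\Pi_C(j_v)\le\frac{b(i_v+1)}k-c\le\Pi_D(i_v)\le\Pi_D(j_v).$$

Lemma 4 applies again.

To construct such a graph, start from any connected graph of degree $k$. Replace each vertex by a clique of size $k$, and attach its $k$ edges to distinct vertices of that clique. The result is connected, has degree $k$, and is $k$ times larger. Iterating from the complete graph gives arbitrarily large examples. This proves Conclusion 5(2).

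**Degree three.** Let $k=3$ and $b/c\le3$. An active cooperator earns at most $2b/3-c\le b/3$, while an active defector earns at least $b/3$. Thus $w_u\le w_v$ in every term of (8), and $|X_t|$ is a supermartingale. This proves Conclusion 5(3). Conclusion 5(1) follows from Conclusion 2.

**Affine waiting times.** If $w$ is affine on the possible payoffs, take

$$F(X)=w(P)\,|X|+\frac{w(T)-w(P)}{k}\,e(X).$$

Then $\Delta_vF=w(\Pi_D(j_v))$ on any graph of degree $k$. Lemma 4 gives the claim made in Section 5. ∎

## Appendix D: Proof of Conclusion 6

### D.1 Infinite Cayley graphs

The rates are bounded and have finite range. The process can therefore be constructed from the initial strategies and from independent marked Poisson clocks at the vertices (Liggett [22]). This construction commutes with the translations of the group, so the law of $X_t$ is translation invariant.

Let $o$ be the identity, and put

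$$x_z=\mathbf 1\{z\in X\},\qquad m_z=x_z\Big(1+\frac{\varepsilon j_z}2\Big).$$

A switch at $o$ changes finitely many of the $m_z$, by a total of $(1-2x_o)(1+\varepsilon j_o)$. Translating each pair $(o,v)$ to $(v^{-1},o)$, we get

$$\mathbb E[\mathcal Lm_o]=\sum_z\mathbb E\big[r_o\,(m_z(X_t^o)-m_z(X_t))\big]=\mathbb E\big[r_o(1-2x_o)(1+\varepsilon j_o)\big].$$

By (3), in every state,

$$r_o(1-2x_o)(1+\varepsilon j_o)=\frac{j_o}k-x_o+\varepsilon r_o\mathbf 1\{o\text{ isolated}\}.$$

Invariance gives $\mathbb E[j_o/k-x_o]=0$. Hence $\mathbb E[\mathcal Lm_o]\ge\gamma\,\mathbb P(o\text{ isolated})$, where $\gamma=\varepsilon r_0$.

Define $\psi_z$ with $r=r_0$, and let

$$\phi(t)=\mathbb E\Big[m_o(X_t)+\frac\gamma{2K}\psi_o(X_t)\Big].$$

Lemma 2, followed by Lemma 1 and invariance, gives

$$\phi'(t)\ge\frac\gamma2\,\mathbb E[\psi_o(X_t)]\ge\frac{\gamma\theta^{k+4}}{2(k+1)}\,\mathbb P(o\text{ is active at time }t).$$

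Since $\phi$ is bounded, each vertex is active for a finite expected total time. It therefore switches finitely often, and $X_t$ converges at every vertex almost surely. The limit has no active vertex, so by connectedness it is $\varnothing$ or $V$.

The event that the limit is $V$ is a translation-invariant function of independent, identically distributed data indexed by an infinite group. By ergodicity, its probability is zero or one. If it were zero, bounded convergence would give $\phi(t)\to0$. This contradicts $\phi(t)\ge\phi(0)\ge p$. ∎

### D.2 Other update rules

In continuous-time birth-death updating, $u$ replaces each neighbor at rate $w_u/k$. Thus (8) holds with $q_{uv}=w_uw_v/k$. Under pairwise comparison, it holds with $q_{uv}=w_uw_v/(k(w_u+w_v))$.

The derivation of (9) does not use the value of $q_{uv}$, so (9) and (4) remain true. After all rates are divided by $1+\varepsilon k$, condition (10) holds for some $r$ depending only on $k$ and $\varepsilon$. Then $\mathcal LM\ge\varepsilon rI$, and Lemma 3 gives (5). ∎

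### D.3 Unequal degrees

Let $k_v\in\{3,\dots,k\}$ be the degree of $v$, and put $f_v=j_v/k_v$. The payoff of $v$ is $bf_v-c$ or $bf_v$. Two distinct fractions with denominators at most $k$ differ by at least $1/(k(k-1))$. Since $b/c>k(k-1)$, the intervals $[bf-c,bf]$ associated with the possible values $f$ are disjoint.

Take $\delta=\infty$. By placing masses below, between and above these intervals, as in Section 3.1.1, we obtain a distribution for which

$$w_v=1+\varepsilon\min\{\max\{f_v,1/k\},\,1-1/k\}.$$

Let $F(X)=\sum_{v\in X}k_v+\varepsilon e(X)$, so that $\Delta_vF=k_v(1+\varepsilon f_v)$. The vertex $v$ copies each neighbor at rate $1/(k_vw_v)$. Hence

$$\mathcal LF=\sum_{\substack{u\in X,\ v\notin X\\u\sim v}}\left(\frac{1+\varepsilon f_v}{w_v}-\frac{1+\varepsilon f_u}{w_u}\right).$$

An active vertex that is not isolated has $1/k\le f_v\le1-1/k$, and so $w_v=1+\varepsilon f_v$. At an isolated vertex, $1+\varepsilon f_v-w_v$ equals $\varepsilon/k$ for a defector and $-\varepsilon/k$ for a cooperator. It follows that

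$$\mathcal LF=\sum_{v\text{ isolated}}\frac{\varepsilon k_v}{kw_v}\ge\frac{\varepsilon}{k(1+\varepsilon)}\,I.$$

Lemma 3 applies with $r=1/(k(1+\varepsilon))$, $J=k(1+\varepsilon)$ and $\gamma=\varepsilon r$. ∎
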